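# Wasserstein contraction implies convergence in total variation for reversible Markov chains with an invariant density

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Markov chain can contract in Wasserstein distance while every one of its transition laws is singular to the invariant distribution. Existing conversions of Wasserstein bounds into total variation (TV) bounds exclude this by assuming that the kernel smooths. We show that reversibility can replace such assumptions. A reversible contracting chain on $\mathbb R^d$ whose invariant distribution has a density and a first moment is geometrically ergodic in TV, with no loss in the rate. The result extends to metric spaces and to non-reversible chains whose time reversal does not expand too fast. For densities of bounded variation we give an explicit bound with polynomial dependence on $d$ and one logarithmic factor, which is necessary. We also find the best constant relating the contraction coefficient to the singular mass of the kernel.

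**Keywords:** Geometric ergodicity, Markov chain Monte Carlo, Reducible chain, Riesz product, Time reversal.

## 1. Introduction

Most of the classical theory of Markov chain Monte Carlo rests on convergence in TV distance, which is proved by making two copies of a chain meet. Contraction in Wasserstein distance only requires them to approach each other. It is often much easier to establish, especially in high dimension.

Passing from the second property to the first has required further information about the kernel. One-shot coupling (Roberts and Rosenthal, 2002) and the conversion theorem of Madras and Sezer (2010) need nearby points to have transition laws that are close in TV. The TV results of Eberle and Majka (2019) need a positive probability of exact coalescence.

Jin and Tan (2020) avoid conversion by deriving central limit theorems directly from contraction. They illustrate the gain with the chain
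$$X_{n+1}=aX_n+(1-a)\theta_{n+1},\qquad \theta_n\ \text{i.i.d. Bernoulli}(1/2).\tag{1.1}$$
For $a=1/2$ this chain contracts and preserves the uniform law on $[0,1]$, yet its TV distance to that law equals one at all times. It is also far from reversible, whereas many samplers are reversible by design. We ask: *can a reversible contracting chain with an invariant density fail to converge in TV?*

**Remark 1** Reversibility and contraction give an $L^2$ spectral gap (Ollivier, 2009; Hairer et al., 2014). This does not settle the question, because the passage from a gap to geometric ergodicity (Roberts and Rosenthal, 1997) presupposes irreducibility. Section 4.2 gives reversible contracting chains that have a gap and remain singular forever. Caputo et al. (2024) obtain entropy contraction on finite spaces from conditions on both a kernel and its reversal. We also use both kernels, but for a singular chain started at a point the relative entropy is always infinite.

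The contribution of this paper is to answer the question in the negative, in three forms. Theorem 2 shows that the TV rate from almost every starting point is at most the Wasserstein rate. It assumes no transition density, minorization or irreducibility, and no regularity of the invariant density. Theorem 3 shows that a contraction coefficient $s$ gives an average TV distance of order $s\log(1/s)$, with an explicit constant that depends only on the target. Theorem 4 bounds the singular mass of the kernel with the best possible constant in every dimension.

The reason lies in geometric measure theory. Contraction controls the derivatives of the joint law of $(X_0,X_n)$ in its first variable, and reversibility supplies the derivatives in the second. A singular measure cannot be controlled in all directions at once. This is the principle behind the results of Allard (1986), Alberti (1993), and De Philippis and Rindler (2016).

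Section 2 collects the tools. Section 3 proves the three theorems. Section 4 gives mixing times for log-concave targets and examples that show the limits of the results.

## 2. Preliminaries for Markov kernels and singular measures

### 2.1. On contraction and time reversal

Let $(\mathcal X,\psi)$ be a Polish metric space and $W_\psi$ its $L_1$-Wasserstein distance. Let $Q$ be a Markov kernel with invariant distribution $\pi$. Fix a time reversal $Q^*$, that is, a kernel with $\pi(dx)Q(x,dy)=\pi(dy)Q^*(y,dx)$. For a reversible chain take $Q^*=Q$. Define
$$\tau(Q)=\sup_{x\ne y}\frac{W_\psi(Q(x,\cdot),Q(y,\cdot))}{\psi(x,y)},\qquad s_n=\sqrt{\tau(Q^n)\,\tau(Q^{*n})}.$$
The following is assumed throughout.

**B₁.** $\pi$ has a finite first moment, and $\tau(Q)$ and $\tau(Q^*)$ are finite.

By Kantorovich duality, $\tau(Q)$ is the best constant in $\operatorname{Lip}(Qg)\le\tau(Q)\operatorname{Lip}(g)$. Hence $s_n$ is submultiplicative, and
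$$\rho:=\lim_n s_n^{1/n}=\inf_n s_n^{1/n}.$$
Our contraction assumption is

**B₂.** $\rho<1$.

Assumption $A_2$ of Jin and Tan (2020) states that $\tau(Q^n)\le Cr(n)$ with $\sum_{k<n}r(k)=o(\sqrt n)$. It forces $\tau(Q^n)<1$ for some $n$, so it implies B₂ for reversible chains.

Write $\Gamma_n(dx,dy)=\pi(dx)Q^n(x,dy)$ and
$$\beta_n=\int d_{TV}(Q^n(x,\cdot),\pi)\,\pi(dx)=d_{TV}(\Gamma_n,\pi\otimes\pi),\qquad \gamma=\limsup_n\beta_n^{1/n}.$$
Since $\beta_n$ is nonincreasing, replacing $Q$ by $Q^k$ replaces $\gamma$ by $\gamma^k$. Take measurable Lebesgue decompositions
$$Q^n(x,dy)=q_n(x,y)\pi(dy)+S_n(x,dy),\qquad S_n(x,\cdot)\perp\pi .$$
Then $\Sigma_n(dx,dy)=\pi(dx)S_n(x,dy)$ is the singular part of $\Gamma_n$ with respect to $\pi\otimes\pi$. If $s_n=0$, then $\Gamma_n=\pi\otimes\pi$, and we ignore this trivial case in the proofs.

Let $\|\cdot\|$ denote the norm and the operator norm on $L^2(\pi)$, and let $\Pi g=\pi(g)$. Domination of nonnegative kernels implies domination of their norms. If the marginals of $\pi(dx)A(x,dy)$ are at most $c_1\pi$ and $c_2\pi$, the Cauchy–Schwarz inequality gives
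$$\|A\|\le\sqrt{c_1c_2}.\tag{2.1}$$

The next lemma is the known spectral gap argument of Remark 1.

**Lemma 1** *For every $n\geq1$, $\|Q^n-\Pi\|\le s_n$.*

**Proof.** The operator $P=Q^{*n}Q^n$ is self-adjoint and nonnegative. Let $g$ be bounded, Lipschitz and centered, with $\|g\|=1$. Then $|P^kg(x)|\le s_n^{2k}\operatorname{Lip}(g)\int\psi(x,y)\pi(dy)$. Jensen's inequality for the spectral measure of $g$ gives
$$\|Q^ng\|^{2k}=\langle g,Pg\rangle^k\le\langle g,P^kg\rangle\le C_g\,s_n^{2k}.$$
Let $k\to\infty$ and use the density of bounded Lipschitz functions. ∎

### 2.2. On singular measures

We write $|E|$ for the Lebesgue measure of a set $E$. Test functions $\varphi$ are smooth and compactly supported.

Part (i) of the next lemma, with an unspecified constant, follows from Calderón–Zygmund theory. Part (ii) is a quantitative relative of the constancy lemma of Allard (1986). We prove both at once, with explicit constants. The proof applies the weak-type argument of Burkholder (1984) to heat martingales, as used by Bañuelos and Méndez-Hernández (2003). Reading lost mass from the tail of a martingale's maximum goes back to Azéma et al. (1980).

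**Lemma 2** *Let $\mu$ be a finite signed measure on $\mathbb R^m$. Suppose that for all test functions,*
$$\Big|\int\partial_j\varphi\,d\mu\Big|\le a_j\|\nabla\varphi\|_\infty+b\|\varphi\|_\infty,\qquad j=1,\dots,m,\tag{2.2}$$
*and put $a=\sum_j a_j$.*

*(i) If $b=0$, the density $f$ of the absolutely continuous part of $\mu$ satisfies $\lambda\,|\{|f|>\lambda\}|\le\sqrt{8m}\,a$ for all $\lambda>0$.*

*(ii) If $\mu\ge0$, its singular part has mass at most $\sqrt{8m}\,a$, whatever the value of $b$.*

**Proof.** By the Hahn–Banach and Riesz theorems, $\partial_j\mu=\operatorname{div}A_j^0+\nu_j$, where the vector measure $A_j^0$ has total variation at most $a_j$ and the measure $\nu_j$ has total variation at most $b$. Let $P_t$ be the semigroup of standard Brownian motion $B$, and fix $T>0$. We have
$$\nu_j-P_T\nu_j=\operatorname{div}\Big(-\frac12\int_0^T\nabla P_t\nu_j\,dt\Big),\qquad \|\nabla P_t\nu_j\|_{L^1}\le b\sqrt{m/t}.$$
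Therefore $\partial_j\mu=\operatorname{div}A_j+P_T\nu_j$, where $A_j$ has total variation at most $a_j+b\sqrt{mT}$.

For $0\le t<T$ define
$$M_t=P_{T-t}\mu(B_t),\qquad N_t=\sqrt{2m}\,\big(P_{T-t}A_j(B_t)\big)_{j\le m}\in\mathbb R^{m\times m}.$$
These are continuous martingales, bounded on compact subintervals of $[0,T)$. Since $(\operatorname{div}F)^2\le m|\nabla F|^2$ in Euclidean norms, their quadratic variations satisfy
$$d\langle M\rangle_t\le d\langle N\rangle_t+2\sum_j\big(P_{2T-t}\nu_j(B_t)\big)^2dt.\tag{2.3}$$

Take $\lambda$ larger than the supremum of $|M_0|+|N_0|$ over starting points, and let $\sigma=\inf\{t:|M_t|+|N_t|\ge\lambda\}$. If $u,v\ge0$ and $u+v=\lambda$, then $u^2-v^2=\lambda^2-2\lambda v$. If $u+v<\lambda$, then $u^2-v^2\ge-\lambda v$. Hence
$$\lambda^2\mathbf 1_{\{\sigma\le t\}}\le2\lambda|N_{\sigma\wedge t}|+M_{\sigma\wedge t}^2-|N_{\sigma\wedge t}|^2 .$$
Take expectations for each starting point, using (2.3) and the submartingale property of $|N|$. Then integrate over the starting point. Write $\mathbb P$ and $\mathbb E$ for the resulting measure and integral, under which each $B_t$ has Lebesgue measure as its law. We obtain
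$$\lambda\,\mathbb P(\sigma\le t)\le\sqrt{8m}\,\big(a+m^{3/2}b\sqrt T\big)+\frac1\lambda\Big(\|P_T\mu\|_{L^2}^2+2T\sum_j\|P_T\nu_j\|_{L^2}^2\Big).\tag{2.4}$$

For (i), every fixed $\lambda$ is admissible once $T$ is large. We have $|\{|P_{T-t}\mu|\ge\lambda\}|\le\mathbb P(\sigma\le t)$, and $P_{T-t}\mu\to f$ almost everywhere as $t\uparrow T$. Apply Fatou's lemma and then let $T\to\infty$, so that $\|P_T\mu\|_{L^2}\to0$.

For (ii), $M\ge0$, and optional stopping gives
$$\mathbb E[M_t;\,M_t\ge\lambda]\le\mathbb E[M_\sigma;\,\sigma\le t]\le\lambda\,\mathbb P(\sigma\le t).$$
Thus $\int_OP_{T-t}\mu\le\lambda|O|+\lambda\mathbb P(\sigma\le t)$ for every open set $O$. Let $t\uparrow T$ and use outer regularity. It follows that the $\mu$-measure of any Lebesgue null set is at most the right side of (2.4). Let $\lambda\to\infty$ and then $T\to0$. ∎

The following result is needed only for the sharp constant in Theorem 4.

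**Theorem 1** (De Philippis and Rindler, 2016, Corollary 1.12) *Let $T_1,\dots,T_m$ be finite $\mathbb R^m$-valued measures on $\mathbb R^m$ whose divergences are finite measures. Let $\mu$ be a positive Radon measure with $\mu\ll|T_i|$ for all $i$. If the vectors $dT_i/d|T_i|$ span $\mathbb R^m$ at $\mu$-almost every point, then $\mu$ is absolutely continuous.*

Multiplying by cutoff functions shows that it also applies to locally finite divergence-free $T_i$.

## 3. Main results

### 3.1. A bound on singular mass based on Wasserstein contraction

We first state what it means for $\pi$ to have a density on a metric space.

**Definition 1** A *chart* is a compact set $U\subset\mathcal X$ with $\pi(U)>0$, together with a bi-Lipschitz map $F_U$ from $U$ onto a subset of some $\mathbb R^d$, such that the image of $\pi|_U$ is absolutely continuous. An atom of $\pi$ counts as a chart with $d=0$.

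**B₃.** There is a chart.

**B₃′.** Countably many charts cover a set of full $\pi$-measure.

Assumption B₃′ holds for every density on $\mathbb R^d$ or on a Riemannian manifold, under any metric locally bi-Lipschitz equivalent to the usual one. It also covers mixtures across dimensions, such as spike-and-slab posteriors.

The next lemma turns Lipschitz continuity of a kernel into a bound of the form (2.2).

**Lemma 3** *Let $p\ge0$ have locally bounded variation on $\mathbb R^d$. Let $H(z,z')$ be continuous, vanish for $z$ outside a compact set, and have a bounded continuous gradient $\nabla_1H$ in its first argument. Suppose $H(z,\cdot)$ is $L(z)$-Lipschitz, with $L$ continuous. Then for every unit vector $e$,*
$$\Big|\int p(z)\,e\cdot\nabla_1H(z,z)\,dz\Big|\le\int pL\,dz+\int|H(z,z)|\,|\partial_ep|(dz).$$

**Proof.** The integral $\int p(z)[H(z+he,z)-H(z,z)]\,dz$ equals
$$\int p(z)\big[H(z+he,z)-H(z+he,z+he)\big]dz+\int\big[p(z-he)-p(z)\big]H(z,z)\,dz.$$
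The first bracket is at most $hL(z+he)$ in absolute value. Divide by $h$ and let $h\downarrow0$. ∎

**Proposition 1** *For any two charts $U,V$ there is a constant $C_{U,V}$ such that $\Sigma_n(U\times V)\le C_{U,V}\,s_n$ for all $n\ge1$.*

**Proof.** If either chart is an atom, the left side is zero. Otherwise let $\mu$ be the image of $\Gamma_n|_{U\times V}$ under $F_U\times F_V$. It is a measure in variables $(z,w)\in\mathbb R^d\times\mathbb R^{d'}$. Let $p$ and $p'$ be the densities of the images of $\pi|_U$ and $\pi|_V$. The measure $\mu$ is carried by $\{p>0\}\times\{p'>0\}$, where null sets for $p\otimes p'$ are Lebesgue null. So it suffices to bound the Lebesgue-singular mass of $\mu$.

Write $\tau=\tau(Q^n)$ and $\tau^*=\tau(Q^{*n})$, and let $C$ denote constants that depend only on the charts. Whitney's extension operator (Stein, 1970, Chapter VI, §2) is a Markov kernel $\mathcal E$ from $\mathbb R^d$ to $F_U(U)$. It fixes the points of $F_U(U)$ and satisfies $\operatorname{Lip}(\mathcal Ef)\le C\operatorname{Lip}(f)$. Hence the kernel $\widetilde Qg=\mathcal E[(Q^ng)\circ F_U^{-1}]$ satisfies $\operatorname{Lip}(\widetilde Qg)\le C\tau\operatorname{Lip}(g)$. Extend $F_V$ to a Lipschitz map on $\mathcal X$.

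Given $0<\varepsilon<1$, choose a nonnegative $p_1\in C_c^1(\mathbb R^d)$ and a Lipschitz function $\chi:\mathcal X\to[0,1]$ with
$$\|p-p_1\|_{L^1}\le\varepsilon,\qquad \pi(|\chi-\mathbf 1_V|)\le\varepsilon.$$
For a test function $\varphi$, put $g_z(y)=\chi(y)\varphi(z,F_V(y))$ and $H(z,z')=\widetilde Qg_z(z')$. Replace $\mathbf 1_V$ by $\chi$, using that the second marginal of $\Gamma_n$ is $\pi$, and then replace $p$ by $p_1$. This gives
$$\Big|\int\partial_{z_i}\varphi\,d\mu-\int p_1(z)\,(\nabla_1H)_i(z,z)\,dz\Big|\le2\varepsilon\|\nabla_z\varphi\|_\infty .$$
Also $\operatorname{Lip}(g_z)\le C\|\nabla_w\varphi\|_\infty+\operatorname{Lip}(\chi)\|\varphi\|_\infty$. Lemma 3 therefore yields
$$\Big|\int\partial_{z_i}\varphi\,d\mu\Big|\le C\tau\|\nabla_w\varphi\|_\infty+2\varepsilon\|\nabla_z\varphi\|_\infty+b\|\varphi\|_\infty$$
for some finite $b$ depending on $n$ and $\varepsilon$. The same argument for $Q^*$ gives this inequality with $z,w$ exchanged and $\tau^*$ in place of $\tau$.

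Now push $\mu$ forward by the dilation
$$(z,w)\mapsto\big(z,\sqrt{\tau^*/\tau}\,w\big).\tag{3.1}$$
The singular mass is unchanged, and the new measure satisfies (2.2) with every $a_j=Cs_n+2\varepsilon$. Apply Lemma 2(ii), whose bound does not involve $b$, and let $\varepsilon\to0$. ∎

### 3.2. Geometric ergodicity at the Wasserstein rate

**Lemma 4** *Suppose $\|Q-\Pi\|\le s<1$. Then $\gamma\le s+\|S_1\|$. Moreover, $\gamma<1$ whenever $\Sigma_1\ne\Gamma_1$.*

**Proof.** For $L\ge1$, let $K$ be the kernel with density $\min(q_1,L)$, and put $R=Q-K$. Then
$$Q^n=R^n+\sum_{k<n}R^kKQ^{n-1-k}.$$
The measure $R^kK(x,\cdot)$ has a density bounded by $L\,R^k\mathbf 1(x)$. Compare each term of the decomposition with the multiple of $\pi$ of the same mass. This gives
$$d_{TV}(Q^n(x,\cdot),\pi)\le R^n\mathbf 1(x)+L\sum_{k<n}s^{n-1-k}R^k\mathbf 1(x).$$
Integrating shows that $\gamma\le\max(s,\|R\|)$.

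Given $\varepsilon>0$, choose $L$ so that $A=R-S_1$, which has density $(q_1-L)_+$, satisfies $\pi(A\mathbf 1)\le\varepsilon^2$. Let $E$ be the set where either marginal density of $\pi(dx)A(x,dy)$ exceeds $\varepsilon$. Then $\pi(E)\le2\varepsilon$, and
$$A\le\mathbf 1_{E^c}A+A\mathbf 1_{E^c}+\mathbf 1_EQ\mathbf 1_E .$$
By (2.1), the first two terms each have norm at most $\sqrt\varepsilon$. The third has norm at most $s+\pi(E)$. Letting $\varepsilon\to0$ proves the first claim.

For the second claim take $L=1$, and suppose $\|R\|=1$. Then there are nonnegative unit vectors $f_k,g_k$ with $\langle f_k,Rg_k\rangle\to1$. Writing $u_k=\pi(f_k)$ and $v_k=\pi(g_k)$, we have
$$\langle f_k,Rg_k\rangle\le u_kv_k+s\sqrt{(1-u_k^2)(1-v_k^2)}\le u_kv_k+s(1-u_kv_k).$$
So $u_k,v_k\to1$, which means that $f_k,g_k\to\mathbf 1$ in $L^2(\pi)$. Hence $\pi(K\mathbf 1)=0$, that is, $\Sigma_1=\Gamma_1$. ∎

**Theorem 2** *Assume B₁ and B₂. Under B₃ we have $\gamma<1$, and under B₃′ we have $\gamma\le\rho$. For every $t>\gamma$ there is a function $C_t\in L^1(\pi)$ such that*
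$$d_{TV}(Q^n(x,\cdot),\pi)\le C_t(x)\,t^n\qquad\text{for all }n\text{ and }\pi\text{-almost every }x.$$

**Proof.** For the last statement, take $C_t(x)=\sum_nt^{-n}d_{TV}(Q^n(x,\cdot),\pi)$.

Let $U$ be a chart. Lemma 1 gives $\Gamma_n(U\times U)\ge\pi(U)^2-s_n$, while $\Sigma_n(U\times U)\to0$ by Proposition 1. So $\Sigma_n\ne\Gamma_n$ for large $n$, and Lemma 4 applied to $Q^n$ gives $\gamma<1$.

Now assume B₃′. Since we may replace $Q$ by its powers, it suffices to show that $\gamma\le t$ whenever $s_1<t<1$.

Choose a finite union $G_0$ of charts with $\pi(G_0^c)<t-s_1$. Let $h_n$ and $h_n^*$ be the marginal densities of $\Sigma_n|_{G_0\times G_0}$. By Proposition 1 their integrals are $O(s_1^n)$, so $h=\sum_{n\ge1}t^{-n}(h_n+h_n^*)$ is integrable. For large $L\ge1$, the set $G=G_0\cap\{h\le L\}$ satisfies $\pi(G^c)\le t-s_1$.

Let $I$ and $J$ denote multiplication by $\mathbf 1_G$ and $\mathbf 1_{G^c}$, and let $S_0$ be the identity. By (2.1) and Lemma 1,
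$$\|IS_nI\|\le Lt^n\quad(n\ge0),\qquad\|JQJ\|\le s_1+\pi(G^c)\le t.$$
Splitting paths at their first and last visits to $G$ gives
$$Q^n=(JQ)^nJ+\sum_{0\le k\le l\le n}(JQ)^k\,IQ^{l-k}I\,(QJ)^{n-l}.$$
Replace each $Q^{l-k}$ by $S_{l-k}$. This removes only measures that are absolutely continuous with respect to $\pi$, because $Q$ preserves that property. So the resulting kernel dominates $S_n$. Both $(JQ)^k$ and $(QJ)^k$ have norm at most $t^{k-1}$, and therefore
$$\|S_n\|\le t^n+L(n+1)^2t^{n-2}.$$
Lemma 4 applied to $Q^n$ gives $\gamma^n\le s_1^n+\|S_n\|$. Take $n$th roots and let $n\to\infty$. ∎

**Remark 2** The rate is attained by $Q(x,\cdot)=\rho\,\delta_x+(1-\rho)\pi$. The exceptional null set is needed in this generality. The planar chain that redraws its first coordinate from $N(0,1)$ and halves its second satisfies all the assumptions, and it stays singular when started off the horizontal axis.

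### 3.3. Explicit bounds in Euclidean space

In this subsection $\mathcal X\subset\mathbb R^d$ is closed and convex, $\psi$ is Euclidean, and $\pi$ has a density $p$ on $\mathbb R^d$. We extend $Q^n$ and $Q^{*n}$ to starting points in $\mathbb R^d$ by nearest-point projection. This does not increase $\tau=\tau(Q^n)$ or $\tau^*=\tau(Q^{*n})$. Assumption B₂ is not needed.

For $p$ of bounded variation, define
$$D(x)=\int|x-y|\,\pi(dy),\qquad\theta_i=\int D\,d|\partial_ip|,\qquad\Theta=\sum_{i=1}^d(1+\theta_i).$$
The number $\Theta$ depends only on $\pi$ and is invariant under translations and dilations.

**Theorem 3** *If $\Theta<\infty$ and $0<s_n\le1$, then*
$$\beta_n\le40\,d^{3/2}\,\Theta\,s_n\log(e/s_n).$$

**Proof.** Write $s=s_n$ and $\mu=\Gamma_n-\pi\otimes\pi$. For a test function $\varphi(z,w)$, let
$$H(z,z')=\int\varphi(z,w)\,\big(Q^n(z',dw)-\pi(dw)\big).$$
The function $H(z,\cdot)$ is $\tau\|\nabla_w\varphi\|_\infty$-Lipschitz and has $\pi$-mean zero. Hence $|H(z,z)|\le\tau\|\nabla_w\varphi\|_\infty D(z)$. Lemma 3, applied for $Q$ and for $Q^*$, gives
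$$\Big|\int\partial_{z_i}\varphi\,d\mu\Big|\le\tau(1+\theta_i)\|\nabla_w\varphi\|_\infty,\qquad\Big|\int\partial_{w_i}\varphi\,d\mu\Big|\le\tau^*(1+\theta_i)\|\nabla_z\varphi\|_\infty .$$
After the dilation (3.1), Lemma 2(i) applies with $m=2d$ and $a=2s\Theta$. Its conclusion is invariant under invertible linear maps. So the density $f$ of the absolutely continuous part of $\mu$ satisfies
$$|\{|f|>\lambda\}|\le8\sqrt d\,\Theta s/\lambda .$$

The singular part of $\mu$ is nonnegative, so $\beta_n=\int f_-$. Also $f_-\le P:=p\otimes p$. For $0<\lambda_0<\lambda_1$, integration over level sets gives
$$\beta_n\le\int\min(P,\lambda_0)+8\sqrt d\,\Theta s\log\frac{\lambda_1}{\lambda_0}+\int(P-\lambda_1)_+ .\tag{3.2}$$

Translate and dilate so that $\min D=D(0)=1$. Then $\pi(|x|>1/s)\le s$ and $\sum_i|\partial_ip|(\mathbb R^d)\le\Theta$. Choose
$$\lambda_0=s(s/2)^{2d},\qquad\lambda_1=s^{-2d}.$$
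Splitting at the cube $[-1/s,1/s]^{2d}$ bounds the first term of (3.2) by $3s$. Averaging $P$ over centered cubes of side $s$ gives a function bounded by $\lambda_1$, at $L^1$ distance at most $s\Theta/2$ from $P$. So the third term is at most $s\Theta/2$. Finally,
$$\log(\lambda_1/\lambda_0)=(4d+1)\log(1/s)+2d\log2.$$
Adding the three bounds and using $\Theta\ge1$ proves the theorem. ∎

For the singular part alone, neither the logarithm nor any regularity of $p$ is needed. Let $c_d$ be the mean absolute value of one coordinate of a uniform unit vector in $\mathbb R^d$. Thus $c_1=1$ and $c_d\asymp d^{-1/2}$.

**Theorem 4** *For every density $p$,*
$$\Sigma_n(\mathcal X\times\mathcal X)\le s_n/c_d .$$
*In every dimension the constant $1/c_d$ is the best possible, even for reversible chains.*

**Proof.** Let $\Lambda(dz,dw)=dz\,Q^n(z,dw)$, so that $\Gamma_n=p(z)\Lambda$. For a unit vector $e$, Lemma 3 with the constant weight $1$ gives
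$$\Big|\int e\cdot\nabla_z\varphi\,d\Lambda\Big|\le\tau\int\sup_w|\nabla_w\varphi(z,w)|\,dz.$$
Apply the Hahn–Banach theorem on $C_c(\mathbb R^{2d};\mathbb R^d)$ with the norm $\int\sup_w|F(z,w)|\,dz$, and then the Riesz theorem. We obtain a vector Radon measure $A_e$ such that $(e\Lambda,A_e)$ is divergence-free and $|A_e|(E\times\mathbb R^d)\le\tau|E|$ for Borel $E$.

Let $\alpha_e$ be the density of the $\Lambda$-absolutely continuous part of $A_e$. Then $\int|\alpha_e|\,d\Gamma_n\le\tau$. The variation of $(e\Lambda,A_e)$ dominates $\Lambda$, and its direction is proportional to $(e,\alpha_e)$ at $\Gamma_n$-almost every point. Likewise $Q^*$ gives a divergence-free measure with direction proportional to $(\alpha_e^*,e)$, where $\int|\alpha_e^*|\,d\Gamma_n\le\tau^*$.

Fix $0<\varepsilon<c_d$. By approximating the uniform law on the sphere, choose unit vectors $e_1,\dots,e_N$ with
$$(c_d-\varepsilon)|v|\le\frac1N\sum_k|v\cdot e_k|\le(c_d+\varepsilon)|v|\qquad\text{for all }v.\tag{3.3}$$
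As in Proposition 1, $\Sigma_n$ is Lebesgue-singular. Apply Theorem 1 to its restriction to the set where any given $2d$ of the vectors $(e_k,\alpha_{e_k})$, $(\alpha^*_{e_k},e_k)$ are independent. It follows that at $\Sigma_n$-almost every point, some $(\xi,\eta)\ne0$ is orthogonal to all of these vectors.

Let $\bar\alpha$ and $\bar\alpha^*$ be the averages of $|\alpha_{e_k}|$ and $|\alpha^*_{e_k}|$ over $k$. By (3.3),
$$(c_d-\varepsilon)|\xi|\le\bar\alpha|\eta|,\qquad(c_d-\varepsilon)|\eta|\le\bar\alpha^*|\xi|.$$
So $\xi$ and $\eta$ are both nonzero, and $\sqrt{\bar\alpha\bar\alpha^*}\ge c_d-\varepsilon$. Therefore
$$(c_d-\varepsilon)\,\Sigma_n(\mathcal X\times\mathcal X)\le\int\sqrt{\bar\alpha\bar\alpha^*}\,d\Gamma_n\le\sqrt{\tau\tau^*}=s_n .$$
Let $\varepsilon\to0$.

For sharpness, let $\pi=N(0,I_d)$. Consider the Gibbs sampler that picks $k$ uniformly, keeps the component of $x$ along $e_k$, and redraws the orthogonal component. It is reversible, and $\Sigma_1$ has mass one. Coupling two copies by common draws and using (3.3) gives $s_1\le c_d+\varepsilon$. ∎

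## 4. Applications

### 4.1. Mixing times for log-concave targets

Let $p\propto e^{-U}$ on $\mathbb R^d$, with $MI\preceq\nabla^2U\preceq LI$ and $M>0$. This includes the logistic regression posterior with a Gaussian prior considered by Jin and Tan (2020). Integration by parts gives $\pi(|\nabla U|^2)=\pi(\Delta U)\le Ld$. It also gives $M\int|x-x_*|^2\pi(dx)\le d$, where $x_*$ is the mode, so $\pi(D^2)\le2d/M$. By the Cauchy–Schwarz inequality, $\Theta\le d+d^{3/2}\sqrt{2L/M}$.

Since $s\log(e/s)\le2\sqrt s$, Theorem 3 has the following consequence.

**Corollary 1** *Let $Q$ be any $\pi$-reversible kernel with $\tau(Q^n)\le Ce^{-\kappa n}$, where $C\geq 1$ and $\kappa>0$. For $0<\varepsilon<1$, we have $\beta_n\le\varepsilon$ as soon as*
$$n\ge\frac1\kappa\log\frac{4\cdot10^4\,C\,d^6L}{M\varepsilon^2}.$$

Thus, for starting points typical under $\pi$, the conversion costs only a logarithm of the dimension. This logarithm is needed. The random-scan Gibbs sampler for $N(0,I_d)$ satisfies the hypothesis with $C=1$ and $\kappa=1/(2d)$. Its law is singular on the event that some coordinate has not been updated, and making this event unlikely takes about $d\log d$ steps. We do not claim that the power of $d$ in Theorem 3 is optimal.

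### 4.2. Reducible Markov chains

The family (1.1) shows the roles of B₂ and B₃. For $a=1/2$, view the chain on the circle $\mathbb R/\mathbb Z$. Its reversal is the doubling map, so $\tau(Q^n)=2^{-n}$ and $\tau(Q^{*n})=2^n$. Hence Theorem 2 fails at $\rho=1$.

The invariant law $\pi_a$ of (1.1) is that of $(1-a)\sum_{k\ge0}a^k\theta_k$. For $a<1/2$, define a reversible chain on its support as follows. Independently for each digit $\theta_k$, keep it with probability $t\in(0,1)$ and otherwise redraw it. Points whose digits first differ at position $k$ are at least $(1-2a)a^k$ apart. With common draws, their expected distance after $n$ steps is at most $t^na^k$, so B₂ holds. Yet $Q^n(x,\cdot)\perp\pi_a$, because the limiting proportion of digits agreeing with those of $x$ is $(1+t^n)/2$.

By Theorem 2, no reversible contracting chain can stay singular when $\pi_a$ has a density. This is the case for $a=1/2$ and for almost every $a\in(1/2,1)$ (Solomyak, 1995).

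Contraction is often proved for a concave function of the distance, and we can determine exactly which such metrics allow conversion. Let $\mathbb T=\mathbb R/2\mathbb Z$, with its uniform probability measure. A kernel on $\mathbb T$ that commutes with $x\mapsto-x$ *folds* to a kernel on $[0,1]$ through $x\mapsto|x|$. Functions on $[0,1]$ correspond to even functions on $\mathbb T$ with the same modulus of continuity. So folding does not increase $\tau$, and it preserves reversibility.

**Proposition 2** *Let $\pi$ be uniform on $[0,1]$ and $\psi(x,y)=\omega(|x-y|)$. Here $\omega$ is continuous, concave and nondecreasing, and vanishes exactly at $0$. There is a reversible chain satisfying B₂ with $Q^n(x,\cdot)\perp\pi$ for all $x$ and $n$ if and only if $\omega(h)/h\to\infty$ as $h\downarrow0$.*

**Proof.** If $\omega(h)/h$ is bounded, then $[0,1]$ is a chart and Theorem 2 applies. Otherwise choose integers $N_k\ge3$ such that, with $\omega_k=\omega(1/N_k)$,
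$$N_{k+1}\ge3N_k,\qquad\omega_{k+1}\le\omega_k/2,\qquad N_{k+1}\omega_{k+1}\ge2N_k\omega_k .$$
Let $c$ be the cosine of period $2$. For $0<\alpha<1$, let $\nu$ be the Riesz product on $\mathbb T$, that is, the weak limit of the probability densities $R_k(y)=\prod_{j\le k}(1+\alpha c(N_jy))$. Put $Qg=g*\nu$. This kernel is reversible because $\nu$ is symmetric.

Comparing Fourier coefficients shows that $\nu^{*n}$ is the Riesz product with coefficient $2(\alpha/2)^n$. A Riesz product whose coefficients are not square summable is singular (Zygmund, 1959, Chapter V, §7). So every $Q^n(x,\cdot)$ is singular.

Let $g$ have modulus of continuity at most $\omega$, and put $g_k=g*(R_k-R_{k-1})$. The function $R_k-R_{k-1}$ has $L^1$ norm at most $\alpha$, and its frequencies have absolute values in $(N_k/2,3N_k/2)$. Jackson's theorem approximates $g$ uniformly within $C\omega_k$ by a trigonometric polynomial of degree at most $N_k/2$. Hence $\|g_k\|_\infty\le C\alpha\omega_k$, and Bernstein's inequality gives $\|g_k'\|_\infty\le C\alpha N_k\omega_k$, with absolute constants.

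For points at distance $h$, split the sum below at $N_k=1/h$. Our choice of $N_k$ and the concavity of $\omega$ give
$$|Qg(x)-Qg(y)|\le2C\alpha\sum_k\min(\omega_k,hN_k\omega_k)\le8C\alpha\,\omega(h).$$
Take $\alpha<1/(8C)$ and fold. ∎

**Remark 3** Since $\omega(h)\ge\omega(1)h$, these chains also converge to $\pi$ geometrically in the Euclidean Wasserstein distance, uniformly in $x$. So Theorem 2 needs the two-point contraction in assumption $A_2$ of Jin and Tan (2020). A bound on $W_\psi(Q^n(x,\cdot),\pi)$ would not suffice.

### 4.3. A chain that attains the logarithm

The logarithm in Theorem 3 reflects the $L^1$ non-inequality of Ornstein (1962). The construction below adapts the Riesz product approach to that result due to Kazaniecki and Wojciechowski (2014).

**Proposition 3** *For every $K\ge1$ there is a kernel on $[0,1]$, reversible for the uniform law, with $s_1\le2^{1-K}$ in the Euclidean metric and $\beta_1\ge K2^{-K}/10$. Hence the order $s\log(1/s)$ in Theorem 3 cannot be improved.*

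**Proof.** Let $v$ be an even trigonometric polynomial on $\mathbb T$ with mean zero and $|v|\le1$. For rapidly increasing integers $N_1,\dots,N_K$, set
$$v_k(x,y)=v\big(N_k(x+(-1)^ky)\big),\qquad R_k=\prod_{j\le k}(1+v_j),\qquad u=\sum_{k=1}^K(-1)^kv_kR_{k-1}.$$
Then $|u|<2^K$ and $u(x,y)=u(y,x)=u(-x,-y)$. Once $N_k$ exceeds the degree of $R_{k-1}$, each $v_kR_{k-1}$ has mean zero in $y$. So $1+2^{-K}u$ is a symmetric transition density, and $R_K\ge0$ has mean one in $y$ for every $x$.

Since $\partial_xv_k=(-1)^k\partial_yv_k$, we have
$$\partial_xu=\partial_yR_K+\sum_kv_k\big((-1)^k\partial_x-\partial_y\big)R_{k-1}.$$
Integrate in $y$ against a 1-Lipschitz function $g$, where we may assume $|g|\le1$. After integration by parts, the first term contributes at most $1$ in absolute value. The $k$th remaining term is $O(1/N_k)$, uniformly in $x$ and $g$, when $v$ and $N_1,\dots,N_{k-1}$ are fixed. Choose the $N_k$ so that these terms total at most $1$. The folded kernel then has $s_1\le2^{1-K}$.

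For independent uniform $X,Y$ on $\mathbb T$, the folded kernel satisfies
$$\beta_1=\tfrac14\,2^{-K}\,E|u(X,Y)+u(X,-Y)|.$$
As the ratios $N_k/N_{k-1}$ tend to infinity, the $2K$ variables $N_k(X\pm Y)$ converge in law to independent uniform variables, as one checks on characters. The two summands therefore converge to independent copies of the centered variable
$$Z=\sum_{k=1}^K(-1)^k\zeta_k\prod_{j<k}(1+\zeta_j),$$
where the $\zeta_k$ are independent copies of $v(X)$. By Jensen's inequality, the limit of $\beta_1$ is at least $2^{-K}E|Z|/4$.

Suppose the $\zeta_k$ were random signs. The first $-1$ would occur at index $k$ with probability $2^{-k}$, and on that event
$$|Z|=\Big|\sum_{j<k}(-1)^j2^{j-1}+(-1)^{k-1}2^{k-1}\Big|\ge2^{k-1}.$$
This would give $E|Z|\ge K/2$. Taking $v$ to be a sufficiently high Fejér mean of the even square wave therefore gives $E|Z|>2K/5$. Choosing the $N_k$ afterwards completes the proof. ∎
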